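# On the Subpolynomial Speedup of Personalized Federated Control with Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated reinforcement learning, agents in different environments learn one feature representation together and keep their own weight vectors. Xiong et al. (2025) report a linear speedup for learning this representation in policy evaluation, and ask whether their theory extends to control. We show that the linear speedup does not extend, for any algorithm, and we determine what replaces it. Suppose that the optimal action-value functions of $N$ agents lie exactly in a common subspace, and that each agent observes $T$ Markovian transitions. If one policy is optimal for all agents, the minimax squared error of the subspace is $\Theta(1/(NT))$. If the agents need two or more optimal policies, it is $T^{-1}\exp(-\Theta(\sqrt{\log N}))$. An $s$-fold speedup then takes $s^{\Theta(\log s)}$ agents. The lower bound holds with six states, two actions, any discount factor and unlimited communication. It embeds an intersection of two halfspaces in an optimal stopping problem. The matching algorithm locates the subspace through polynomial sign tests that have unbiased estimators.

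## 1 Introduction

Federated reinforcement learning pools the experience of many agents. Its standard benchmark is a *linear speedup*: with $N$ agents, each should need $N$ times fewer samples (Khodadadian et al., 2022; Woo et al., 2023).

When environments differ, one value function cannot serve every agent. The PFedRL-Rep framework of Xiong et al. (2025) therefore writes the value function of agent $i$ as $\Phi\theta^i$, with shared features $\Phi$ and personal weights $\theta^i$. For policy evaluation, they state the rate $\tilde O((NT)^{-2/3})$, for $N<T^2$, for a Lyapunov function that contains $\|\Phi_T-\Phi^*\|^2$. They also propose Q-learning and DQN versions, and leave their analysis open. This gives our first question.

> *If the agents' optimal action-value functions share an exact representation, can any algorithm learn it with a linear speedup?*

Control differs from evaluation because the Bellman equation contains a maximum, whose estimates are biased near a tie. This does not settle the question. Exact sharing constrains every agent, and an algorithm might use these constraints to avoid the bias. Our second question is how much they can help.

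> *What is the best possible speedup, and how does it depend on the number of different policies that the agents need?*

**Table 1.** Guarantees for personalized federated learning with a learned representation.

| Work | Task | Functions represented | Speedup | Minimax lower bound |
|---|---|---|---|---|
| Xiong et al. (2025) | Evaluation | Values of given policies | Linear | ✗ |
| Wang et al. (2026a) | Average-reward evaluation | Values of a given policy | Linear | ✗ |
| Wang et al. (2026b) | Actor–critic | Values of all policies in the class | Linear | ✗ |
| **Here, one optimal policy** | Control | Optimal action values | $\Theta(N)$ | ✓ |
| **Here, two or more** | Control | Optimal action values | $e^{\Theta(\sqrt{\log N})}$ | ✓ |

Our contributions are as follows.

- **No polynomial speedup in control.** Every algorithm has worst-case squared representation error at least $cT^{-1}e^{-18\sqrt{\log N}}$, even if two policies suffice for all agents (Theorem 4.5). This rules out the control analogue of the rate of Xiong et al. (Corollary 5.1).
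- **A matching algorithm.** The error $CT^{-1}e^{-c\sqrt{\log N}}$ is attainable with unknown heterogeneous dynamics, Markovian data and any number of optimal policies (Theorem 4.6).
- **The boundary of linear speedup.** If a single unknown policy is optimal for everyone, the minimax error is $\Theta(1/(NT))$, with no assumption on action gaps (Theorem 4.7). In the worst case, linear speedup is thus lost as soon as the policies need to be personalized.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_U$ for the orthogonal projector onto $U$, and $\sigma_d$ for the $d$-th singular value. We write $\mathrm{top}_d(A)$ for the span of $d$ leading left singular vectors of $A$.

### 2.1 Preliminaries: Federated Control

Agent $i\in[N]$ acts in a finite MDP $(\mathcal S,\mathcal A,R^i,P^i,\gamma)$ with deterministic rewards in $[-1,1]$ and $\gamma\in(0,1)$. Let $m=|\mathcal S||\mathcal A|$. A deterministic policy $\pi$ induces an $m\times m$ transition matrix $P^{i,\pi}$ on state–action pairs, which is linear in $P^i$. Its action values are
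$$Q^{i,\pi}=(I-\gamma P^{i,\pi})^{-1}R^i .$$
The optimal action values satisfy $Q^i\ge Q^{i,\pi}$ entrywise. Equality holds when $\pi$ is *optimal*, that is, greedy for $Q^i$.

Each agent observes one trajectory of $T$ transitions under its own stationary behavior policy, independently of the other agents.

**Assumption 2.1 (Coverage).** For every agent, starting state and pair $(s,a)$, the pair is played within $\tau$ steps with probability at least $1/2$.

This holds for some $\tau$ whenever the state–action chains are irreducible.

### 2.2 Personalized Control with Shared Representations

**Assumption 2.2 (Exact sharing and diversity).** There is a matrix $\Phi\in\mathbb R^{m\times d}$ with orthonormal columns such that $Q^i=\Phi\theta^i$ for all $i$ and $\frac1N\sum_i\theta^i\theta^{i\top}\succeq\nu I$, where $0<\nu\le1$.

Only the column space $U$ of $\Phi$ is identifiable. We measure a $d$-dimensional estimate $\hat U$ by the principal angle distance
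$$\mathrm{dist}(\hat U,U)=\|\Pi_{\hat U}-\Pi_U\|=\|(I-\Pi_{\hat U})\Pi_U\| .$$
A system *needs at most $p$ policies* if some set of $p$ deterministic policies contains an optimal policy for every agent. Define
$$\mathcal E_p(N,T)=\inf_{\hat U}\ \sup\ \mathbb E\,\mathrm{dist}(\hat U,U)^2,$$
where the supremum is over such systems satisfying Assumptions 2.1 and 2.2. The case $p=\infty$ places no restriction on policies. We call $1/(T\mathcal E_p)$ the *speedup*.

Throughout, $c$ and $C$ are positive constants that depend only on $|\mathcal S|,|\mathcal A|,d,\gamma,\nu,\tau$. They may change between occurrences.

**Remark 2.3.** This loss also measures transfer. Suppose a new agent with $Q^{\rm new}\in U$ freezes the learned features and fits its weights with unlimited data. Its worst-case relative approximation error is exactly $\mathrm{dist}(\hat U,U)$.

## 3 Hard Environments

Let $|\mathcal S|\ge6$, $|\mathcal A|\ge2$ and $\lambda=\gamma/2$. We build an environment $\mathcal M(x,y,\delta)$ for $x,y\in[-1,1]$ and $\delta\in[0,1]$.

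**Step 1: A stopping problem.** Call one action *stop* and all others *go*. The states $s_+$ and $s_-$ are absorbing, with rewards $1-\lambda$ and $-(1-\lambda)$. *Lottery $u$* moves to $s_\pm$ with probability $(1\pm u)/2$. Four further states have reward zero and the following transitions.

| State | stop | go |
|---|---|---|
| $s_1$ | lottery $y$ | lottery $0$ |
| $s_2$ | lottery $\lambda x$ | move to $s_1$ |
| $s_3$ | lottery $\lambda^2\delta$ | move to $s_2$ |
| $s_4$ | move to $s_3$ | move to $s_3$ |

Any remaining state is absorbing with reward zero.

**Step 2: Mixing.** At each step, $\mathcal M(x,y,\delta)$ follows these transitions with probability $1/2$. Otherwise it jumps to a uniformly random state. Its discount factor is $\gamma$.

**Step 3: Two types of agent.** We say that $(x,y)$ has

- *type 0* if $y\ge\max(x,\delta)$, or if $y\le0$ and $x\ge\delta$;
- *type 1* if $x\le0$ and $y\le0$.

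For parameters of type $h\in\{0,1\}$,
$$\max(x,y,\delta)-\max(x,y,0)=h\delta. \tag{1}$$
Both maxima appear in the optimal action values. Agents of the same type therefore satisfy a common linear relation, and the shared subspace records their type.

**Lemma 3.1.** Let $6\le d<m$. There are $d-1$ fixed *helper* environments and constants $b_0\in(0,1/10]$ and $\nu_0,c>0$, depending only on $|\mathcal S|,|\mathcal A|,d,\gamma$, with the following property. For each $\delta\in(0,b_0]$ there are subspaces $U_0,U_1$ with $\mathrm{dist}(U_0,U_1)\ge c\delta$ such that the next statement holds for $h=0,1$ and all $N\ge d$.

Assign $\lfloor N/d\rfloor$ agents to each helper environment. Give every other agent an environment $\mathcal M(x^i,y^i,\delta)$ of type $h$. Under uniform behavior policies, this system needs at most two policies and satisfies Assumptions 2.1 and 2.2 with $U=U_h$, $\nu=\nu_0$ and $\tau=3m$.

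## 4 The Minimax Speedup

### 4.1 Algorithm Description

We first reduce trajectories to independent samples. Let $n=\lfloor T/(4\tau)\rfloor$.

**Lemma 4.1.** The trajectories can be coupled with independent samples, $n$ from each $P^i(\cdot\mid s,a)$, so that the following holds with probability at least $1-mNe^{-n/2}$. Every agent visits every pair at least $n$ times, and its next states at the first $n$ visits are these samples.

Our upper bounds assume $N\ge2$ and $T\ge C_0\log N$ for a large constant $C_0$. The exceptional event then has probability at most $C/(NT)$, and the loss is at most one. We may therefore analyze the algorithms as if each agent knew its rewards and held these independent samples.

**Pilot estimates.** From the first $\lfloor n/2\rfloor$ samples of each pair, agent $i$ computes plug-in estimates $\bar Q^{i,\pi}$ and $\bar Q^i$. The other samples are called *fresh*. Action values are Lipschitz in the kernel, so Hoeffding's inequality gives
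$$\mathbb P\Big(\|\bar Q^i-Q^i\|+\max_\pi\|\bar Q^{i,\pi}-Q^{i,\pi}\|>u\Big)\le Ce^{-cTu^2}. \tag{2}$$
Let $\rho=C_1\sqrt{(\log N)/T}$, and let $\mathcal G$ be the event that all pilot errors are at most $\rho$. Fix $C_1\ge2$ so that $\mathbb P(\mathcal G)\ge1-1/N$.

**Refinement.** Given a current estimate $\hat U_t$, agents with similar pilots have almost the same residual $(I-\Pi_{\hat U_t})Q^i$. The server locates this residual by comparing its coordinates with thresholds. Each comparison averages a local statistic $Z^i(w,\ell)$, provided by Lemma 4.4 below. Outside a small margin, its mean has the sign of $\langle w,Q^i\rangle-\ell$.

For a number of rounds $L$, set
$$H=\frac{\sqrt m}{1-\gamma},\qquad \eta=\frac{\sqrt\nu}{48H},\qquad \epsilon_t=2^{-t}\,\frac{2\rho}{\sqrt\nu},\qquad J=L+\lceil\log_2(1/\eta)\rceil .$$
Partition the cube $\{\|Q\|_\infty\le1/(1-\gamma)\}$ into a constant number $M$ of cells of diameter at most $\eta$.

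**Algorithm 1: Subspace refinement by sign tests**

1. Set $\hat U_0=\mathrm{top}_d[\bar Q^1,\dots,\bar Q^N]$.
2. Group the agents by the cell containing $\bar Q^i$. Discard groups with fewer than $\eta^2N/M$ agents. Split each remaining group as evenly as possible into teams $0,\dots,L-1$.
3. For $t=0,\dots,L-1$:
   - For each group, each row $w$ of $I-\Pi_{\hat U_t}$ and each $\ell\in\eta\epsilon_t\mathbb Z\cap[-3\epsilon_t,3\epsilon_t]$, average $Z^i(w,\ell)$ over team $t$.
   - For each group and row, record the largest $\ell$ with a positive average, or zero if there is none. This gives one vector $\hat e\in\mathbb R^m$ per group.
   - Set $Y^i=\Pi_{\hat U_t}\bar Q^i+\hat e$ for every agent in the group, and $Y^i=0$ for discarded agents.
   - Set $\hat U_{t+1}=\mathrm{top}_d[Y^1,\dots,Y^N]$.
4. Return $\hat U_L$ if $\mathrm{dist}(\hat U_L,\hat U_0)\le2\epsilon_0$, and $\hat U_0$ otherwise.

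### 4.2 Minimax Analysis

The analysis uses two facts about signs of polynomials. For an integer $k\ge1$, let
$$\Gamma_k=\{(\pm100^{v_1},\pm100^{v_2}):\ v\in\mathbb Z^2,\ 1\le v_1\le4k<v_2\le8k\}.$$
Let $\Gamma_k^-$ contain the points with both coordinates negative, and let $\Gamma_k^+=\Gamma_k\setminus\Gamma_k^-$.

**Lemma 4.2.** There are probability measures $\mu_0$ on $\Gamma_k^+$ and $\mu_1$ on $\Gamma_k^-$ whose moments of total degree at most $k$ agree.

**Lemma 4.3.** For integers $r,J\ge1$ there is a polynomial $G$ in $r^2$ variables with the following properties. Its degree is at most $C_rJ$, and the absolute values of its coefficients sum to at most $2^{C_rJ^2}$. For $u\in[-2^J,2^J]^{r\times r}$,
$$\max_a\min_b u_{ab}\ge1\ \Rightarrow\ G(u)\ge1,\qquad \max_a\min_b u_{ab}\le-1\ \Rightarrow\ G(u)\le-1 .$$

Lemma 4.2 is a variant, in dual form, of Sherstov's (2013) lower bound for the intersection of two majorities. Lemma 4.3 is the construction of Beigel et al. (1995), based on Newman (1964). We prove both in the forms we need. The next lemma connects the second fact to control.

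**Lemma 4.4.** Let $1\le J\le cT$, $\|w\|\le1$ and $|\ell|\le1$. Agent $i$ can compute a statistic $Z=Z^i(w,\ell)$ such that, conditionally on any pilot outcome in $\mathcal G$, we have $\mathbb EZ^2\le2^{CJ^2}$ and
$$\langle w,Q^i\rangle\ge\ell+2^{-J}\rho\ \Rightarrow\ \mathbb EZ\ge1,\qquad \langle w,Q^i\rangle\le\ell-2^{-J}\rho\ \Rightarrow\ \mathbb EZ\le-1 .$$

#### 4.2.1 Main Results

The lower bounds use the conditions
$$|\mathcal S|\ge6,\quad|\mathcal A|\ge2,\quad6\le d<m,\quad\nu\le\nu_0,\quad\tau\ge3m,\quad N\ge d. \tag{3}$$
The upper bounds do not need them.

**Theorem 4.5 (Lower bound).** Under (3), for all $T\ge1$ and all integers $k\ge1$,
$$\mathcal E_2(N,T)\ \ge\ \frac cT\,100^{-16k}\,N^{-1/(k+1)} .$$
In particular,
$$\mathcal E_2(N,T)\ \ge\ \frac cT\,e^{-18\sqrt{\log N}} .$$
These bounds remain true if the server sees all data and chooses all actions adaptively, or receives $T$ independent transitions from every pair of every environment.

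**Theorem 4.6 (Upper bound).** If $N\ge2$ and $T\ge C_0\log N$, then
$$\mathcal E_\infty(N,T)\ \le\ \frac CT\,e^{-c\sqrt{\log N}} .$$
For large $N$, Algorithm 1 attains this bound with $O(\sqrt{\log N})$ communication rounds.

**Theorem 4.7 (One optimal policy).** If $N\ge2$ and $T\ge C_0\log N$, then $\mathcal E_1(N,T)\le C/(NT)$. Under (3), also $\mathcal E_1(N,T)\ge c/(NT)$.

Since $\mathcal E_p$ is nondecreasing in $p$, the three theorems combine as follows.

**Corollary 4.8.** Under (3) and $T\ge C_0\log N$, as $N\to\infty$ the minimax speedup is
$$\frac1{T\,\mathcal E_p(N,T)}=\begin{cases}\Theta(N),&p=1,\\[2pt] \exp\big(\Theta(\sqrt{\log N})\big),&2\le p\le\infty .\end{cases}$$

**Remark 4.9.** The factor $100^{-16k}$ is not needed to see that linear speedup fails. For $k=1$, take $\mu_0$ uniform on $\{(1,-3),(-3,1)\}$ and $\mu_1$ concentrated at $(-1,-1)$. The proof of Theorem 4.5 then gives $\mathcal E_2\ge c/(T\sqrt N)$, with the factor $1/9$ in place of $100^{-16}$.

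#### 4.2.2 Intuitions and Proof Sketch

Learning the representation in Lemma 3.1 means deciding whether all the points $(x^i,y^i)$ lie inside the negative quadrant or all lie outside it. If the two populations share $k$ moments, the data cannot distinguish them when the points have size a small multiple of $T^{-1/2}N^{-1/(2k+2)}$. Lemma 4.2 matches $k$ moments with points that are at most $e^{O(k)}$ times the margin $\delta$. The hidden margin thus satisfies
$$T\delta^2\approx\exp\Big(-\frac{\log N}{k+1}-O(k)\Big),$$
and the best choice of $k$ has order $\sqrt{\log N}$.

The algorithm exploits the same trade-off. Exact sharing puts all agents of a group on the same side of most thresholds. It is then enough to find a polynomial in the kernel with the correct *sign*, which takes much lower degree than approximating the maximum. Resolving a margin $2^{-J}$ times the pilot error takes degree $O(J)$ and variance $2^{O(J^2)}$. Averaging over $N$ agents controls this variance for $J$ up to order $\sqrt{\log N}$.

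## 5 Application to PFedRL-Rep

The control algorithms of Xiong et al. (2025) draw $K$ transitions per agent in each round. In this section only, $T$ counts rounds.

**Corollary 5.1.** Assume (3), and let $\Phi_T\in\mathbb R^{m\times d}$ be the output of any algorithm that draws $K$ transitions per agent per round. There is a system that needs at most two policies on which
$$\mathbb E\|\Phi_T-\Phi^*\|^2\ \ge\ \frac{c\,\sigma^2}{KT}\,e^{-18\sqrt{\log N}}$$
for every $\Phi^*$, possibly data-dependent, with column space $U$ and $\sigma_d(\Phi^*)\ge\sigma$.

Fix $K$, $\sigma$ and $a>0$. For $T^{1/2+a}\le N<T^2$, this lower bound is $T^{-1-o(1)}$, whereas $(NT)^{-2/3}\le T^{-1-2a/3}$. Hence no control algorithm approaches an exact, well-conditioned representation at the rate $\tilde O((NT)^{-2/3})$ uniformly over these systems.

**Limitations and open problems.** The results are minimax statements, and the hard systems have near-ties that depend on $N$ and $T$. They concern the representation, which is the component that agents learn together and transfer. We determine the order of the exponent but not its constant. Our algorithms enumerate deterministic policies, so their constants and running times grow quickly with $|\mathcal S|$. The lower bound leaves open the widths $d\le5$.

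## A Related Work

**Personalized federated reinforcement learning.** Our setting and question come from Xiong et al. (2025). Wang et al. (2026a) give a single-timescale analysis for evaluation. They also note that the earlier proof uses step-size conditions that need further verification, and nothing here relies on that proof. The closest guarantee for control is that of Wang et al. (2026b). They assume that the values of *every* policy in their class lie in the shared subspace, so the subspace can be learned by evaluation. We assume this only for optimal values, as the Q-learning formulation does. Labbi et al. (2026) obtain a speedup when the agents' linear systems are similar, and Woo et al. (2026) when their transitions coincide.

**Lower bounds for federated Q-learning.** Salgia and Chi (2024) show that a class of Q-learning algorithms needs a minimum amount of communication to obtain a speedup. Our lower bound holds for all algorithms with unlimited communication.

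**Shared representations in supervised learning.** The diversity condition and the subspace loss are standard (Tripuraneni et al., 2021; Collins et al., 2021). The cross-moment of two independent estimates in Appendix C.3 is the device used by Duchi et al. (2022).

**Nonsmooth estimation.** The agents' kernels are incidental parameters in the sense of Neyman and Scott (1948). The bias of estimated maxima is well known (van Hasselt, 2010; Hirano and Porter, 2012). We take moment-matched priors and unbiased polynomial estimators from Lepski et al. (1999) and Cai and Low (2011). For an average of absolute values, those methods yield only logarithmic gains. Exact sharing replaces polynomial approximation by sign representation, which produces a different rate.

**Threshold degree.** Minsky and Papert (1969) showed that an intersection of two halfspaces has unbounded threshold degree. For two majorities, Beigel et al. (1995) gave a logarithmic upper bound, O'Donnell and Servedio (2003) nearly matched it, and Sherstov (2013) closed the gap. Our proof of Lemma 4.2 finds a point where one monomial dominates, a property known as lopsidedness (Purbhoo, 2008). To our knowledge, the link between threshold degree and federated speedup is new.

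## B Proofs of the Lemmas

### B.1 Proof of Lemma 3.1

**Optimal values.** Let $\tilde Q,\tilde V$ be the optimal values of the stopping problem of Step 1 with discount $\lambda$. The states $s_\pm$ have value $\pm1$, so lottery $u$ is worth $\lambda u$. Backward induction gives
$$\tilde V(s_1)=\lambda\max(y,0),\quad\tilde V(s_2)=\lambda^2\max(x,y,0),\quad\tilde V(s_3)=\lambda^3\max(x,y,\delta).$$
Let $v$ be the average of $\tilde V$ over states, and let $\kappa=\lambda v/(1-\gamma)$. The Bellman operator of $\mathcal M(x,y,\delta)$ maps $\tilde Q+\kappa\mathbf 1$ to $\tilde Q+(\lambda v+\gamma\kappa)\mathbf 1=\tilde Q+\kappa\mathbf 1$. This vector is therefore its optimal action-value function $Q$.

Let $e_j^{\rm st}$ and $e_j^{\rm go}$ be the indicators of the stop action and the go actions at $s_j$. Let $e_4$ indicate all pairs at $s_4$. Let $q$ equal $\pm1$ on the pairs at $s_\pm$ and zero elsewhere. By (1), parameters of type $h$ give
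$$Q=q_h+\lambda y\,e_1^{\rm st}+\lambda^2x\,e_2^{\rm st}+\lambda^2\max(y,0)\,e_2^{\rm go}+\lambda^3\max(x,y,0)\,(e_3^{\rm go}+\lambda e_4)+\kappa\mathbf 1, \tag{4}$$
where $q_h=q+\lambda^3\delta\,e_3^{\rm st}+h\lambda^4\delta\,e_4$.

Let $\pi_j$ stop at $s_j$ and play a fixed go action elsewhere. By (4), $\pi_1$ is optimal in the first case of type 0, and $\pi_2$ in the second. For type 1, $\pi_3$ is optimal.

**Helpers.** Let $\mathcal K$ be the cone of vectors for which $\pi_1$ is greedy. It has nonempty interior and contains
$$e_1^{\rm st},\quad-e_2^{\rm st},\quad e_2^{\rm go},\quad e_3^{\rm go}+\lambda e_4,\quad\mathbf 1 .$$
These five vectors, together with $q$ and $e_4$, are linearly independent. Indeed, only $\mathbf 1$ is nonzero at $(s_1,\text{go})$, and the other six have disjoint supports once $\lambda e_4$ is subtracted from the fourth.

Since $\mathcal K$ spans $\mathbb R^m$ and $d+1\le m$, we can extend the five vectors to $w_1,\dots,w_{d-1}\in\mathcal K$ such that $w_1,\dots,w_{d-1},q,e_4$ are independent. Rescale them by positive factors so that $\|w_j\|_\infty\le1/2$. Helper environment $j$ has uniform transitions and reward
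$$w_j-\frac{\gamma}{|\mathcal S|}\sum_s\max_aw_j(s,a)\,\mathbf 1\ \in[-1,1]^m .$$
Its optimal action-value function is $w_j$, so $\pi_1$ is optimal for it. A system of type 0 thus needs only $\{\pi_1,\pi_2\}$, and a system of type 1 only $\{\pi_1,\pi_3\}$.

**Subspaces.** Put $W=\mathrm{span}(w_1,\dots,w_{d-1})$ and $U_h=W+\mathbb Rq_h$. By (4), every $Q^i$ lies in $U_h$. By continuity, we can choose $b_0\le1/10$ so that $[w_1,\dots,w_{d-1},q_h,e_4]$ has smallest singular value at least $c$ for all $\delta\le b_0$ and both $h$. Then
$$\mathrm{dist}(U_0,U_1)\ge\frac{\|(I-\Pi_{U_0})q_1\|}{\|q_1\|}=\frac{\lambda^4\delta\,\|(I-\Pi_{U_0})e_4\|}{\|q_1\|}\ge c\delta .$$

**Diversity.** For an agent $i$ that is not a helper, $Q^i-q_h$ is a combination of the $w_j$ with bounded coefficients. Hence $\sigma_d[w_1,\dots,w_{d-1},Q^i]\ge c$. The system contains $\lfloor N/d\rfloor\ge N/(2d)$ disjoint $d$-tuples of this form. Summing over them gives $\frac1N\sum_iQ^iQ^{i\top}\succeq\nu_0\Pi_{U_h}$ for a constant $\nu_0\in(0,1]$.

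**Coverage.** After every transition, each pair is played next with probability at least $1/(2m)$. Since $(1-\frac1{2m})^{2m}<1/2$, Assumption 2.1 holds with $\tau=3m$. ∎

### B.2 Proof of Lemma 4.1

For each agent and pair, draw an infinite independent sequence of next states in advance. Generate the trajectory by reading the first unused entry at each visit. This gives the correct law.

The trajectory contains $4n$ disjoint blocks of length $\tau$. Given the past, each block contains a specified pair with probability at least $1/2$. The number of visits therefore dominates a $\mathrm{Bin}(4n,1/2)$ variable, which is below $n$ with probability at most $e^{-n/2}$ by Hoeffding's inequality. A union bound over agents and pairs finishes the proof. ∎

### B.3 Proof of Lemma 4.2

Suppose no such measures exist. Then the convex hulls of the moment vectors of $\Gamma_k^+$ and $\Gamma_k^-$ are disjoint. Strict separation gives a polynomial $F=\sum_\alpha F_\alpha x^{\alpha_1}y^{\alpha_2}$ of degree at most $k$ that is positive on $\Gamma_k^+$ and negative on $\Gamma_k^-$. For every $v$ in the definition of $\Gamma_k$, the four values $F(\pm100^{v_1},\pm100^{v_2})$ then have a negative product.

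Define the convex function
$$f(v)=\max_{\alpha:F_\alpha\ne0}\big(\log_{100}|F_\alpha|+\langle\alpha,v\rangle\big).$$
Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. The increments $f(v+\mathbf e_j)-f(v)$ lie in $[0,k]$. So the second differences
$$D_j(v)=f(v+\mathbf e_j)+f(v-\mathbf e_j)-2f(v)\ge0$$
sum to at most $k$ along any lattice line in direction $j$. The average of $D_1+D_2$ over the $4k\times4k$ box of exponents is thus at most $1/2$.

Fix $v$ in the box with $D_1(v),D_2(v)\le1/2$, and let $\alpha$ attain the maximum in $f(v)$. Since $f(v\mp\mathbf e_j)\ge f(v)\mp\alpha_j$, we get
$$f(v\pm\mathbf e_j)\le f(v)\pm\alpha_j+\tfrac12 .$$
For any $\beta$ with $F_\beta\ne0$, the left side is at least $\log_{100}|F_\beta|+\langle\beta,v\rangle\pm\beta_j$. Choosing $j$ and the sign optimally gives
$$|F_\beta|\,100^{\langle\beta,v\rangle}\le100^{f(v)}\cdot10\cdot100^{-\|\beta-\alpha\|_\infty}.$$
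There are $8l$ lattice points at sup-distance $l$ from $\alpha$, and $80\sum_{l\ge1}l\,100^{-l}=8000/9801<1$. At each of the four points $(\pm100^{v_1},\pm100^{v_2})$, the monomial with exponent $\alpha$ therefore exceeds all the others combined in absolute value, and determines the sign of $F$. The four values of a monomial have a positive product. This is a contradiction. ∎

### B.4 Proof of Lemma 4.3

Choose an integer $l\ge1$ with $9^l\ge4r$, and put
$$g(t)=\prod_{j=0}^J(t+2^j)^{2l},\qquad D(t)=g(t)+g(-t),\qquad S(t)=\frac{g(t)}{D(t)} .$$
For all real $t$ we have $D(t)\ge g(|t|)\ge1$ and $S(t)\in[0,1]$.

Let $t\in[1,2^J]$. Every ratio $|t-2^j|/(t+2^j)$ is at most one, and the ratio with $2^j\le t<2^{j+1}$ is at most $1/3$. Thus $g(-t)/g(t)\le1/(4r)$, which gives $S(t)\ge1-1/(4r)$ and $S(-t)\le1/(4r)$.

Let $F(u)=\sum_a\prod_bS(u_{ab})$. If $\max\min u\ge1$, one row of $u$ has all entries at least $1$, so $F\ge3/4$. If $\max\min u\le-1$, every row has an entry at most $-1$, so $F\le1/4$. The polynomial
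$$G(u)=\big(4F(u)-2\big)\prod_{a,b}D(u_{ab})$$
therefore satisfies both implications. Its degree is at most $2l(J+1)r^2$. The sum of absolute coefficients is subadditive and submultiplicative, and for $g$ it equals $g(1)\le2^{C_rJ^2}$. This gives the coefficient bound. ∎

### B.5 Proof of Lemma 4.4

We drop the agent index and put $\Delta=2^{-J}\rho$.

**A max–min formula.** Split $w=w_+-w_-$ into its positive and negative parts. For deterministic policies $\pi,\pi'$, let
$$z_{\pi\pi'}=\langle w_+,Q^\pi\rangle-\langle w_-,Q^{\pi'}\rangle-\ell .$$
An optimal policy maximizes all entries of $Q^\pi$ at once, so
$$\langle w,Q\rangle-\ell=\max_\pi\min_{\pi'}z_{\pi\pi'} . \tag{5}$$

**Localization.** On $\mathcal G$, the pilot version $\bar z_{\pi\pi'}$ is within $2\rho$ of $z_{\pi\pi'}$. If $|\bar z_{\pi\pi'}|>2\rho$, set $u_{\pi\pi'}=\mathrm{sign}(\bar z_{\pi\pi'})$, which is also the sign of $z_{\pi\pi'}$. Otherwise $|z_{\pi\pi'}|\le4\rho$, and we set
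$$u_{\pi\pi'}=\frac{D_\pi D_{\pi'}z_{\pi\pi'}}{\Delta},\qquad D_\pi=\frac{\det(I-\gamma P^\pi)}{(1-\gamma)^m}.$$
The eigenvalues of $I-\gamma P^\pi$ lie within distance $\gamma$ of $1$, so $1\le D_\pi\le C$.

In both cases $|u_{\pi\pi'}|\le C2^J$. Moreover, $z_{\pi\pi'}\ge\Delta$ implies $u_{\pi\pi'}\ge1$, and $z_{\pi\pi'}\le-\Delta$ implies $u_{\pi\pi'}\le-1$. Take $G$ from Lemma 4.3, with $r=|\mathcal A|^{|\mathcal S|}$ and with $J$ increased by a constant to cover this range. By (5), $G(u)$ satisfies the two implications required of $\mathbb EZ$. It remains to estimate $G(u)$ without bias.

**Unbiased estimation.** The entries of $u$ defined by a sign are known. For each other entry, Cramer's rule shows that $\Delta u_{\pi\pi'}$ is a polynomial in the entries of $P$ of degree at most $2m$. Its coefficients are known to the agent and bounded by $C$.

Split the fresh samples into $2m\deg G$ batches, each with $n'\ge cT/J$ samples per pair. Take $2m$ of the batches. In every monomial of $\Delta u_{\pi\pi'}$, replace the $j$-th factor by its empirical value in the $j$-th batch. This gives an unbiased estimate $\hat u$ of $u$.

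Each factor lies in $[0,1]$ and has variance at most $1/n'$. By telescoping, each monomial is estimated with $L^2$ error at most $2m/\sqrt{n'}$. Using $T\rho^2\ge1$, we obtain
$$\mathbb E\hat u_{\pi\pi'}^2\le C4^J+\frac{CJ}{T\Delta^2}\le2^{CJ}.$$

The batches provide $\deg G$ independent copies of $\hat u$. Define $Z$ by replacing the $j$-th factor in each monomial of $G$ by its value in the $j$-th copy. Independence gives $\mathbb EZ=G(u)$. Independence and the triangle inequality in $L^2$ give
$$(\mathbb EZ^2)^{1/2}\le2^{CJ^2}\big(2^{CJ}\big)^{\deg G}.$$
Since $\deg G\le CJ$, this proves the second-moment bound. ∎

## C Proofs of Main Results

We use two standard facts.

**Le Cam's bound.** Suppose two priors are supported on systems with subspaces $U_0$ and $U_1$, respectively. If the resulting laws of the data have total variation distance at most $1/2$, then every estimator has worst-case risk at least $\mathrm{dist}(U_0,U_1)^2/16$.

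**Subspace perturbation.** If $A$ has rank $d$ and column space $U$, then
$$\mathrm{dist}(\mathrm{top}_d(\hat A),U)\le\frac{2\|\hat A-A\|}{\sigma_d(A)} . \tag{6}$$
Indeed, with $\hat U=\mathrm{top}_d(\hat A)$,
$$\sigma_d(A)\,\mathrm{dist}(\hat U,U)\le\|(I-\Pi_{\hat U})A\|\le\sigma_{d+1}(\hat A)+\|\hat A-A\|\le2\|\hat A-A\| .$$

### C.1 Proof of Theorem 4.5

**The priors.** Set
$$b=b_0T^{-1/2}N^{-1/(2k+2)},\qquad\delta=100^{-8k}b .$$
Under hypothesis $h$, use the system of Lemma 3.1, and draw the points $(x^i,y^i)/\delta$ independently from the measure $\mu_h$ of Lemma 4.2. Then $\delta<|x^i|<|y^i|\le b$, so every point has type $h$. Every realization is an admissible system with subspace $U_h$ that needs at most two policies.

**Reduction to signs.** Reveal everything except $h$ and the points $(x^i,y^i)$. For each agent that is not a helper, also reveal $T$ independent signs $\xi_t$ of mean $x^i$ and $T$ independent signs $\zeta_t$ of mean $y^i$. Only the stop actions at $s_1$ and $s_2$ depend on $(x^i,y^i)$. One draw from either can be simulated from one sign and independent randomness. The signs therefore simulate every sampling scheme in the theorem.

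**One agent.** Relative to the uniform measure on $\{\pm1\}^{2T}$, one agent's signs have density
$$f_h=\mathbb E_{(x,y)\sim\delta\mu_h}\prod_{t=1}^T(1+x\xi_t)(1+y\zeta_t),$$
where $\delta\mu_h$ denotes $\mu_h$ with its support scaled by $\delta$. A Fourier coefficient of $f_0-f_1$ of order $j$ is a difference of two moments of degree $j$. It vanishes for $j\le k$, and is at most $2b^j$ in absolute value otherwise.

Bonami's (1970) inequality states that $\|f\|_4^2\le\sum_I3^{|I|}\hat f(I)^2$ for every real function $f$ on the cube. There are at most $(2T)^j$ coefficients of order $j$, and $6Tb^2\le0.06\,N^{-1/(k+1)}$. Hence
$$\|f_0-f_1\|_4^2\le4\sum_{j>k}(6Tb^2)^j\le\frac{4\cdot0.06^2}{0.94\,N}.$$

For a uniform sign $\xi$ and $|x|\le1/10$,
$$\mathbb E(1+x\xi)^{-2}=\frac{1+x^2}{(1-x^2)^2}\le e^{4x^2}.$$
Jensen's inequality then gives $\mathbb Ef_1^{-2}\le e^{8Tb^2}\le e^{0.08}$ under the uniform measure. By Cauchy–Schwarz,
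$$\mathrm{KL}(f_0\,\|\,f_1)\le\mathbb E\frac{(f_0-f_1)^2}{f_1}\le\|f_0-f_1\|_4^2\,\big(\mathbb Ef_1^{-2}\big)^{1/2}\le\frac{0.02}N .$$

**All agents.** The agents are independent under each hypothesis, so the total divergence is at most $0.02$. By Pinsker's inequality, the total variation distance is at most $0.1$. Le Cam's bound and Lemma 3.1 give
$$\mathcal E_2\ge c\delta^2\ge\frac cT\,100^{-16k}N^{-1/(k+1)} .$$
Finally, take $k=\lceil\sqrt{\log N}/9\rceil$. Since $16\log100<74$,
$$16k\log100+\frac{\log N}{k+1}\le18\sqrt{\log N}+74 .$$
This proves the second bound. ∎

### C.2 Proof of Theorem 4.6

Let $\mathbf Q=[Q^1,\dots,Q^N]$, so that $\sigma_d(\mathbf Q)\ge\sqrt{N\nu}$. By (6),
$$\mathrm{dist}(\hat U_0,U)^2\le\frac4{N\nu}\sum_i\|\bar Q^i-Q^i\|^2 .$$
Thus $\mathrm{dist}(\hat U_0,U)\le\epsilon_0$ on $\mathcal G$, and (2) gives
$$\mathbb E\,\mathrm{dist}(\hat U_0,U)^4\le C/T^2. \tag{7}$$
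For $N$ below any fixed constant, $\hat U_0$ already proves the theorem, so we assume that $N$ is large. Take $L=\lfloor c_1\sqrt{\log N}\rfloor$ for a small constant $c_1$. Choose $C_0$ so large that $\rho\le\epsilon_0\le\eta$ and that Lemma 4.4 applies.

#### C.2.1 Locating the residuals

Condition on a pilot outcome in $\mathcal G$ and on the data of the teams used before round $t$. Suppose that $\mathrm{dist}(\hat U_t,U)\le\epsilon_t$. Write $\Pi_t=\Pi_{\hat U_t}$ and $\Delta_t=\eta\epsilon_t$, and note that $\Delta_t\ge2^{-J}\rho$.

For agents $i,j$ in the same group, $Q^i-Q^j$ lies in $U$ and has norm at most $\eta+2\rho\le3\eta$. Therefore
$$\|(I-\Pi_t)(Q^i-Q^j)\|\le3\Delta_t .$$
For each row $w$ of $I-\Pi_t$, the values $\langle w,Q^i\rangle$ in a group thus lie in an interval $[a,a+3\Delta_t]$, where $a$ is their minimum.

The thresholds must also cover this interval. For this we carry a second induction hypothesis:
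$$\|(I-\Pi_t)Q^i\|\le\epsilon_t\quad\text{for all }i. \tag{8}$$
Since $\|Q^i\|\le H$, both hypotheses follow from the single stronger bound
$$\mathrm{dist}(\hat U_t,U)\le\epsilon_t/H. \tag{9}$$
We prove (9) by induction. To start it, enlarge $C_1$ by the factor $H$, and let $\mathcal G'\subseteq\mathcal G$ be the event that all pilot errors are at most $\rho/H$. Then $\mathbb P(\mathcal G')\ge1-1/N$, and (9) holds for $t=0$ on $\mathcal G'$. To maintain it, run the algorithm with $\eta$ reduced by the same factor, to $\eta=\sqrt\nu/(48H^2)$, and define $M$, $J$ and $C_0$ from these values. The statements above remain valid. From now on, we condition on $\mathcal G'$ and assume (9).

Call round $t$ *successful* if, for all groups and rows, the team average is positive at every threshold $\ell\le a-\Delta_t$ and negative at every threshold $\ell\ge a+4\Delta_t$.

Each team has at least $cN/L$ agents, and their fresh samples are independent of the conditioning. A round has at most $C$ tests. By Lemma 4.4 and Chebyshev's inequality, the round fails with conditional probability at most
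$$CL\,2^{CJ^2}/N. \tag{10}$$

By (8), $|a|\le\epsilon_t$, so the grid contains a threshold in $(a-2\Delta_t,a-\Delta_t]$. In a successful round, the recorded threshold therefore lies in $(a-2\Delta_t,a+4\Delta_t)$. Every retained agent then satisfies
$$\|\hat e-(I-\Pi_t)Q^i\|\le5\sqrt m\,\eta\epsilon_t. \tag{11}$$

#### C.2.2 A successful round halves the error

For a retained agent,
$$Y^i-Q^i=\Pi_t(\bar Q^i-Q^i)+\big(\hat e-(I-\Pi_t)Q^i\big).$$
We have $(I-\Pi_U)Q^i=0$ and $\|(I-\Pi_U)\Pi_t\|\le\epsilon_t$. Together with (11) and $\rho\le\eta$, this gives
$$\|Y^i-Q^i\|\le6\sqrt m\,\eta,\qquad\|(I-\Pi_U)Y^i\|\le6\sqrt m\,\eta\epsilon_t .$$
At most $\eta^2N$ agents are discarded, and each has $Y^i=0$ and $\|Q^i\|\le H$. Hence $Y=[Y^1,\dots,Y^N]$ satisfies $\|Y-\mathbf Q\|\le7H\eta\sqrt N$. It follows that
$$\sigma_d(\Pi_UY)\ge\sqrt{N\nu}-7H\eta\sqrt N\ge\tfrac12\sqrt{N\nu}.$$
Applying (6) with $A=\Pi_UY$ and $\hat A=Y$ gives
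$$\mathrm{dist}(\hat U_{t+1},U)\le\frac{24\sqrt m\,\eta}{\sqrt\nu}\,\epsilon_t\le\frac{\epsilon_t}{2H}=\frac{\epsilon_{t+1}}H .$$
This is (9) for $t+1$.

#### C.2.3 Final step

Let $\mathcal F$ be the event that $\mathcal G'$ fails or some round is unsuccessful. Sum (10) over the possible first unsuccessful round. Since $J\le2L$ for large $N$, a sufficiently small $c_1$ gives
$$\mathbb P(\mathcal F)\le\frac{1+CL^22^{CJ^2}}N\le\frac C{\sqrt N}.$$

Outside $\mathcal F$, the last step of Algorithm 1 accepts $\hat U_L$, whose error is at most $\epsilon_L$. On $\mathcal F$, the returned subspace has error at most $\mathrm{dist}(\hat U_0,U)+2\epsilon_0$. By (7) and Cauchy–Schwarz, the risk is at most
$$\epsilon_L^2+\frac CT\,\mathbb P(\mathcal F)^{1/2}+8\epsilon_0^2\,\mathbb P(\mathcal F)\le\frac{C\log N}T\big(4^{-L}+N^{-1/4}\big)\le\frac CT\,e^{-c\sqrt{\log N}} .$$
The additional $C/(NT)$ from Lemma 4.1 is absorbed in this bound. ∎

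### C.3 Proof of Theorem 4.7

**Nearly unbiased evaluation.** Let $\Lambda=\lfloor n/4\rfloor$. From its fresh samples, each agent forms independent empirical kernels $\hat P_1,\dots,\hat P_\Lambda$, where $\hat P_l$ uses $\lceil n/(8l^2)\rceil$ samples per pair. This takes at most $n/2$ samples per pair. For each policy $\pi$, the agent computes
$$\hat Q^{i,\pi}=\sum_{j=0}^\Lambda\gamma^j\hat P_1^\pi\cdots\hat P_j^\pi R^i .$$
By independence, the bias is at most $C\gamma^\Lambda$. This is at most $C/\sqrt{NT}$ when $C_0$ is large.

All the matrices are stochastic. By telescoping, the $j$-th product differs from $(P^{i,\pi})^j$ by at most $C\sum_{l\le j}l/\sqrt n$ in $L^2$. Since $\sum_jj^2\gamma^j<\infty$, the estimator has variance at most $C/T$.

**Upper bound.** The server forms
$$\hat A_\pi=\frac1N\sum_i\hat Q^{i,\pi}\bar Q^{i\top},\qquad\hat v_\pi=\frac1N\sum_i\langle\mathbf 1,\hat Q^{i,\pi}\rangle .$$
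It picks $\hat\pi\in\arg\max_\pi\hat v_\pi$ and returns $\mathrm{top}_d(\hat A_{\hat\pi})$.

Define $A_\pi$ and $v_\pi$ by the same formulas with $Q^{i,\pi}$ in place of $\hat Q^{i,\pi}$, and let
$$\chi=\max_\pi\big(\|\hat A_\pi-A_\pi\|+|\hat v_\pi-v_\pi|\big).$$
The pilots are bounded and independent of the fresh samples, and the agents are independent. The bias and variance bounds therefore give $\mathbb E\chi^2\le C/(NT)$.

Let $\pi^*$ be the common optimal policy. Every vector $Q^i-Q^{i,\hat\pi}$ is nonnegative, so
$$\frac1N\sum_i\|Q^i-Q^{i,\hat\pi}\|_1=v_{\pi^*}-v_{\hat\pi}\le2\chi .$$
Consequently $\|\hat A_{\hat\pi}-A_{\pi^*}\|\le C\chi$.

The columns of $A_{\pi^*}$ lie in $U$, and $\sigma_d(A_{\pi^*})\ge\nu-H\max_i\|\bar Q^i-Q^i\|$. By (2), this is at least $\nu/2$ outside an event of probability $CNe^{-cT}\le C/(NT)$. Now (6) gives $\mathcal E_1\le C/(NT)$.

**Lower bound.** Repeat the construction of Appendix B.1, choosing the $w_j$ and $b_0$ with $e_3^{\rm st}$ in the role of $e_4$. The required linear independence holds for the same reason.

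Let $\delta=b_0/\sqrt{NT}$. Under hypothesis $h$, give every agent that is not a helper the environment $\mathcal M(0,\delta,h\delta)$. These parameters fall in the first case of type 0, so $\pi_1$ is optimal for all agents. By (4), the shared subspace is $W+\mathbb R(q+h\lambda^3\delta e_3^{\rm st})$. As in Appendix B.1, the two subspaces are at distance at least $c\delta$. Both assumptions hold, after decreasing $\nu_0$ if necessary.

The data can be simulated from $NT$ signs of mean $h\lambda^2\delta$. The divergence of hypothesis 1 from hypothesis 0 is thus at most $NT\delta^2\le0.01$. Pinsker's inequality and Le Cam's bound give $\mathcal E_1\ge c/(NT)$. ∎

### C.4 Proof of Corollary 5.1

Let $\hat U$ be a $d$-dimensional subspace containing the columns of $\Phi_T$. Then
$$\|\Phi_T-\Phi^*\|\ge\|(I-\Pi_{\hat U})\Phi^*\|\ge\sigma\,\mathrm{dist}(\hat U,U).$$
Apply Theorem 4.5 with $KT$ transitions per agent. ∎
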